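# Sharp Bounds on the Last-Visit Loop in Best-Match Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-match evaluation (van Seijen et al., 2011) stores the last sample observed in each of $n$ states and computes the value of the current state from the loop that these samples form through it. This article bounds the stationary length $N$ of that loop for every continuing tabular task with an irreducible Markov chain, reversible or not. First, we prove that $E[1/N]\ge\max\{\phi/(2\sqrt n),1/n\}$, where $\phi$ is the average transition probability that is matched in the opposite direction. With independent reward noise and reward-independent learning rates, this gives a lower bound on the mean squared error, proportional to the squared weight placed on the stored samples. Second, we prove that $\Pr(N\ge k)=O(n/k^2+\sqrt{\sigma n/k})$, where $\sigma$ is the squared Hellinger distance between a stationary transition and its reversal. Examples show that both bounds on $N$ are optimal up to constant factors, over the whole parameter range. In particular, the worst-case long-run cost per timestep of the published algorithm is $\Theta(\sqrt n+n\sqrt\sigma)$.

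**Keywords:** reinforcement learning, policy evaluation, data reuse, lower bounds, loop-erased random walk

## 1. Introduction

An agent that evaluates a policy must decide how much of its experience to keep. Temporal-difference methods (Sutton, 1988) discard each sample after one update. Model-based methods keep the statistics of all samples, which can take space quadratic in the number of states.

*Best-match learning* (van Seijen et al., 2011) lies between the two. In its simplest form it keeps a *last-visit model* (LVM), holding one sample per state, and summarizes all older samples in model-free values. For policy evaluation, the resulting equations can be solved exactly at every timestep by following the stored transitions until they lead back to the current state. We call the cycle traced in this way the *last-visit loop*.

On a deterministic cycle with learning rates of 1, the method is as accurate as model-based learning. On two tasks with four states, van Seijen et al. also found its computation time to be similar to that of TD($\lambda$). How far these advantages extend to large stochastic tasks depends on the length $N$ of the loop. It is the number of stored samples that enter the estimate, and also the number of equations to be solved.

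In this article, we determine the extreme behavior of $N$ on continuing tasks with an irreducible chain on $n$ states. It is governed by the extent to which the dynamics can run backwards.

The first result limits accuracy. Whenever a constant share of the transition probability is two-way, $E[1/N]=\Omega(n^{-1/2})$. The $n$ stored samples then average out independent reward noise no better than $O(\sqrt n)$ samples would. This holds on every such task, however the equations are solved.

The second result describes the whole upper tail of $N$. Among chains with at most $n$ states and asymmetry at most $\sigma$ (Definition 2), the largest possible value of $\Pr(N\ge k)$ is

$$\Theta\Big(\min\Big\{1,\ \frac{n}{k^2}+\sqrt{\frac{\sigma n}{k}}\Big\}\Big),\qquad 1\le k\le n .$$

No assumption is made on mixing times, degrees or the stationary distribution. The main difficulty is that policies generally induce irreversible chains, for which the usual electrical-network arguments are unavailable. We replace them with an inequality that tracks the asymmetry as states are eliminated one at a time.

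Section 2 describes the setting. Section 3 relates the last-visit loop to loop erasure. Sections 4 and 5 present the two results and the examples that match them. Section 6 discusses their scope and related work, Section 7 lists open questions, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Background

A fixed policy $\pi$ induces a Markov chain $s_0,s_1,\dots$ with transition matrix $P$ on a set $\mathcal S$ of $n$ states. Throughout, a *task* is continuing, $P$ is irreducible, and the discount factor satisfies $0\le\gamma<1$. We write $\mu$ for the stationary distribution and $F(x,y)=\mu(x)P(x,y)$ for the stationary flow. The constants $c$ and $C$, and those hidden in asymptotic notation, are positive and absolute.

### 2.1 Best-Match LVM Evaluation

For each visited state $x$, the LVM holds the reward $R'(x)$ and next state $S'(x)$ observed when $x$ was last left. The best-match equations are

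$$V^B(x)=(1-\alpha^x)V^{mf}(x)+\alpha^x\big[R'(x)+\gamma V^B(S'(x))\big],$$

where $\alpha^x\in[0,1]$ is a learning rate. Algorithm 2 of van Seijen et al. (2011) computes $V_t(s_t)=V^B(s_t)$ whenever $s_t$ is revisited. At a first visit, $V_t(s_t)$ is the initial value. When the agent leaves $s_t$, this number becomes the model-free value $V^{mf}(s_t)$ and the stored sample is replaced.

**Definition 1** *If $s_t$ was visited before time $t$, the last-visit loop is the sequence $x_0=s_t$, $x_{i+1}=S'(x_i)$, stopped at its first return to $s_t$. Its number of transitions is $N_t$. We write $N$ for this length when the chain is stationary and has been running since time $-\infty$.*

By the ergodic theorem, the law of $N$ gives the long-run frequencies of $N_t$ from any start state. The algorithm spends $\Theta(N_t)$ operations at a revisit.

Let $\alpha_i=\alpha^{x_i}$ and $g_i=\prod_{j<i}\gamma\alpha_j$. Solving the equations on the loop gives

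$$V_t(s_t)=\sum_{i<N_t}\frac{g_i}{1-g_{N_t}}\Big[(1-\alpha_i)V^{mf}(x_i)+\alpha_iR'(x_i)\Big].\tag{1}$$

In the normalized value $(1-\gamma)V_t(s_t)$, the stored rewards therefore appear with weights

$$\omega_i=\frac{(1-\gamma)g_i\alpha_i}{1-g_{N_t}} .$$

We call $w_t=\sum_i\omega_i$ the *weight of the LVM*. The coefficients of the model-free values in (1) sum to $1-w_t$. A constant learning rate $\alpha$ gives $w_t=\alpha(1-\gamma)/(1-\alpha\gamma)$, which equals 1 when $\alpha=1$.

### 2.2 Measuring Irreversibility

**Definition 2** *The two-way mass and the asymmetry of a task are*

$$\phi=\sum_{x,y}\mu(x)\min\{P(x,y),P(y,x)\},\qquad \sigma=1-\sum_{x,y}\sqrt{F(x,y)F(y,x)} .$$

Both lie in $[0,1]$. The chain is reversible exactly when $\sigma=0$. A deterministic cycle of length at least 3 has $\phi=0$ and $\sigma=1$. If $P\ge\varepsilon U$ entrywise for a symmetric stochastic matrix $U$, then $\phi\ge\varepsilon$. This covers a continuing grid task in which the agent moves in a uniformly random direction with probability $\varepsilon$.

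## 3. The Last-Visit Loop and Loop Erasure

Consider the state sequence $A,B,C,B,D,A$. When $A$ is revisited, the LVM contains $A\to B$, $B\to D$, $C\to B$ and $D\to A$. The last-visit loop is $A,B,D,A$, and the sample from $C$ is not on it. The same loop results from erasing the cycle $B,C,B$ as soon as it is completed.

In general, following last exits along a finite trajectory gives its chronological loop erasure (Lawler, 1991). It is convenient to erase loops along the entire trajectory. Let the *stack* $\eta_t$ be the self-avoiding path defined by $\eta_0=(s_0)$ and the following rule:

- If $s_{t+1}\notin\eta_t$, it is appended to the stack.
- Otherwise, the transition *closes* a cycle. That cycle is erased, and the stack is cut back to $s_{t+1}$.

A self-transition closes a cycle of length 1. Almost surely, every transition belongs to exactly one erased cycle.

We use the following theorem of Qian and Qian (1982); see also Jiang et al. (2004, Chapter 1). From any start state, the number of erasures per timestep of a simple directed cycle $K$ converges almost surely to

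$$\rho(K)=\frac{P(K)\,\Delta(K)}{\sum_x\Delta(\{x\})}.\tag{2}$$

Here $P(K)$ is the product of the transition probabilities around $K$, and $\Delta(A)$ is the determinant of $I-P$ with the rows and columns in $A$ removed. An empty determinant is 1.

**Lemma 3** *For every $k$, $\Pr(N=k)=k\sum_{|K|=k}\rho(K)$. Hence $\Pr(N=k)$ is the long-run fraction of transitions that are erased in cycles of length $k$, and $E[1/N]$ is the long-run fraction that close a cycle.*

**Proof** Given that the current state of the stationary chain is $z$, the trajectory since the previous visit is distributed as an excursion from $z$. The last-visit loop is the cycle erased at the end of this excursion by a stack started at $z$. Such a stack erases cycles through $z$ only at the ends of excursions, which occur at rate $\mu(z)$. So for each $z\in K$, the probability that the current state is $z$ and the loop is $K$ equals $\rho(K)$. Summing over $z$ and $K$ proves the lemma. ■

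The stacks reachable from $(s_0)$ form a finite irreducible Markov chain. Long-run fractions are therefore also probabilities under its stationary version.

## 4. The Accuracy of the Last-Visit Model

An average of $N$ independent rewards has variance proportional to $1/N$. In this section, we bound $E[1/N]$ from below and derive the resulting limit on accuracy.

### 4.1 A Lower Bound for Every Task

Suppose the agent follows a long path without closing a cycle. The states on the path must then share many two-way neighbors, and each shared neighbor offers a two-step route back to the path. The next proof counts these routes.

**Theorem 4** *For every task,*

$$E[1/N]\ \ge\ \max\Big\{\frac{\phi}{2\sqrt n},\ \frac1n\Big\}.$$

**Proof** Let $\nu=E[1/N]$. Since $N\le n$, we have $\nu\ge1/n$.

Let $f(\eta)$ be the probability that, from stack $\eta$, at least one of the next two transitions closes a cycle. By Lemma 3, its stationary mean is at most $2\nu$. Put $B(x,y)=\min\{P(x,y),P(y,x)\}$.

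Divide the times $0,\dots,t-1$ into *runs* by cutting at every transition that closes a cycle. If $J_t$ is the number of runs, then $J_t/t\to\nu$. Within a run $I$ the states are distinct, and $s_i\in\eta_j$ for all $i\le j$ in $I$. Moreover, if $s_{j+2}\in\eta_j$, then one of the two transitions after time $j$ closes a cycle. Therefore

$$f(\eta_j)\ \ge\sum_{i\in I,\,i\le j}P^2(s_j,s_i)\ \ge\sum_{i\in I,\,i\le j}\ \sum_yB(s_j,y)B(s_i,y).$$

Summing over $j\in I$ and applying the Cauchy–Schwarz inequality over $y$ gives

$$\sum_{j\in I}f(\eta_j)\ \ge\ \frac12\sum_y\Big(\sum_{i\in I}B(s_i,y)\Big)^2\ \ge\ \frac1{2n}\Big(\sum_{i\in I}\sum_yB(s_i,y)\Big)^2 .$$

A second application, over the runs, gives

$$\sum_{j<t}f(\eta_j)\ \ge\ \frac1{2nJ_t}\Big(\sum_{i<t}\sum_yB(s_i,y)\Big)^2 .$$

Dividing by $t$ and letting $t\to\infty$ yields $2\nu\ge\phi^2/(2n\nu)$. ■

**Theorem 5** *Suppose that $s_0\sim\mu$ and that the following conditions hold:*

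1. *Given the state sequence, the rewards are independent and each has variance at least $v$.*
2. *The initial values are fixed, and the learning rates are determined by the state sequence.*
3. *The weight of the LVM is at least $w\ge0$ at every revisit.*

*Then for every $t\ge1$, best-match LVM evaluation satisfies*

$$(1-\gamma)^2\,E\big[(V_t(s_t)-V^\pi(s_t))^2\big]\ \ge\ v\,w^2\Big(\max\Big\{\frac{\phi}{2\sqrt n},\frac1n\Big\}-\frac nt\Big).$$

**Proof** Condition on the state sequence. By (1) and induction, every computed value is an affine function of the rewards with nonnegative coefficients. At a revisit, the total coefficient of $R'(x_i)$ in $(1-\gamma)V_t(s_t)$ is thus at least $\omega_i$, even if this reward also affects model-free values. The conditional variance is at least

$$v\sum_i\omega_i^2\ \ge\ \frac{v\,w^2}{N_t}.$$

Extend the chain to negative times. This leaves the loop at time $t$ unchanged unless $s_t\notin\{s_0,\dots,s_{t-1}\}$. By stationarity, the probability of that event is nonincreasing in $t$. Its sum over $t$ is $n$, so it is at most $n/t$. The normalized mean squared error is therefore at least $vw^2(E[1/N]-n/t)$, and Theorem 4 applies. ■

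For constant $\phi$ and $v$, a long-run normalized root mean squared error of $\varepsilon$ thus requires $w=O(\varepsilon n^{1/4})$. A plain average of $n$ independent rewards has error of order $n^{-1/2}$. To reach that accuracy, the weight of the LVM must fall to $O(n^{-1/4})$.

### 4.2 Matching Examples

**Theorem 6** *For every $n\ge3$ and $\phi\in[0,1]$, some task with at most $n$ states and two-way mass at least $\phi$ has $E[1/N]\le C(\phi/\sqrt n+1/n)$.*

The construction is given in Appendix A.

These tasks also attain the bound of Theorem 5 for $w=1$. Take learning rates of 1 and independent rewards with mean 0 and variance $v$. As $\gamma\to1$, each $\omega_i$ tends to $1/N_t$. Letting first $t\to\infty$ and then $\gamma\to1$, the normalized mean squared error tends to $vE[1/N]$.

## 5. The Cost of the Last-Visit Model

The bound of Section 4 comes from short loops, whereas computation time is dominated by long ones. In this section, we determine how often long loops can occur.

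### 5.1 The Tail of the Loop Length

Consider a walk on a ring of $n$ states that moves clockwise with probability $(1+\delta)/2$ and counterclockwise otherwise. Its asymmetry is of order $\delta^2$, and its loop is the whole ring with probability of order $1/n+\delta$. A slight drift can thus raise the mean cost from constant to polynomial. The next theorem bounds this effect in every chain and at every length.

**Theorem 7** *For every task and every integer $k\ge1$,*

$$\Pr(N\ge k)\ \le\ C\Big(\frac n{k^2}+\sqrt{\frac{\sigma n}{k}}\Big).$$

The proof is in Appendix B. Its first step is deterministic: along any self-avoiding path, only a limited number of positions offer a good chance of avoiding the preceding part of the path for a long time. A long cycle that is built slowly must therefore contain many transitions that survived against the odds. The same inequality shows that long cycles are rarely built quickly.

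The bound cannot be improved for any values of its three parameters.

**Theorem 8** *For all integers $n\ge3$ and $1\le k\le n$ and every $\sigma\in[0,1]$, some task with at most $n$ states and asymmetry at most $\sigma$ has*

$$\Pr(N\ge k)\ \ge\ c\,\min\Big\{1,\ \frac n{k^2}+\sqrt{\frac{\sigma n}{k}}\Big\}.$$

For $k\ge\sqrt n$, the example is a ring of about $k^2/n$ groups, each with about $(n/k)^2$ states. We analyze it in Appendix C.

**Corollary 9** *Among tasks with at most $n\ge3$ states and asymmetry at most $\sigma$, the supremum of $E[N]$ is $\Theta(\sqrt n+n\sqrt\sigma)$. On every such task, $N=O(\sqrt n+n\sigma)$ with probability at least $0.99$.*

**Proof** For the upper bound on $E[N]$, bound $\Pr(N\ge k)$ by 1 for $k\le\sqrt n$ and by Theorem 7 for $\sqrt n<k\le n$, and sum. For the lower bound, use $E[N]\ge k\Pr(N\ge k)$ and Theorem 8 with $k=\lceil\sqrt n\rceil$ and with $k=n$. Finally, if $k\ge a(\sqrt n+n\sigma)$, then Theorem 7 gives $\Pr(N\ge k)\le C(a^{-2}+a^{-1/2})$. ■

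The mean $E[N]$ also measures data reuse. Each timestep adds one sample to the LVM and reads $N$ of them, so a sample is read $E[N]$ times on average before it is replaced.

The mean and the typical length depend differently on $\sigma$. For $\sigma=n^{-1/2}$, at least 99% of the loops have length $O(\sqrt n)$, yet the mean cost can be of order $n^{3/4}$.

### 5.2 Policies Close to a Reversible One

The asymmetry can be bounded by comparing transition probabilities with those of any reversible chain.

**Lemma 10** *Let $P_0$ be an irreducible reversible chain on $\mathcal S$, and let $\kappa=\sum_x\mu(x)\,\mathrm{KL}(P(x,\cdot)\,\|\,P_0(x,\cdot))$. Then $\sigma\le2\kappa$.*

**Proof** We use the projection onto reversible chains described by Wolfer and Watanabe (2021). Assume $\kappa<\infty$. Let $\bar F=(F+F^\top)/2$ and $\bar P(x,y)=\bar F(x,y)/\mu(x)$.

For $Q\in\{P_0,\bar P\}$, reversibility implies that $\log Q(x,y)-\log Q(y,x)$ has the form $u(y)-u(x)$ on the support of $\bar F$. Since $F$ has equal marginals, $\sum F\log Q=\sum\bar F\log Q$. Hence

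$$\kappa=\sum F\log\frac{P}{\bar P}+\sum\bar F\log\frac{\bar P}{P_0}\ \ge\ \mathrm{KL}(F\|\bar F)\ \ge\ \sum\big(\sqrt F-\sqrt{\bar F}\big)^2 .$$

By symmetry and the triangle inequality, the last sum is at least $\frac14\sum(\sqrt F-\sqrt{F^\top})^2=\sigma/2$. ■

For example, take a continuing maze with deterministic moves, in which blocked moves leave the agent in place. The uniformly random policy is reversible. Suppose the evaluated policy induces an irreducible chain and its entropy is within $\kappa$ of the maximum in every state. The data-processing inequality and Corollary 9 then give $E[N]=O(\sqrt n+n\sqrt\kappa)$, whatever the layout.

## 6. Discussion

Best-match evaluation can use its whole model at every timestep on a deterministic cycle. Theorem 4 shows that this is exceptional: $E[1/N]=O(1/n)$ requires a two-way mass of $O(n^{-1/2})$. Theorem 5 does not conflict with convergence under decaying learning rates, since the weight of the LVM then tends to zero. It limits the accuracy available while the LVM carries substantial weight.

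Theorem 5 concerns the computed values, so it applies to every implementation. The running time in Corollary 9 is that of the published algorithm, which traverses the loop. It is not a lower bound for implementations that truncate the loop or cache partial results in dynamic trees (Sleator and Tarjan, 1983). The upper bounds also cover episodic tasks, provided the chain that includes the restart transitions is irreducible. In that case the algorithm traverses an initial part of this chain's loop.

The closest earlier work is in probability. The last-exit pointers form the tree used by Anantharam and Tsoucas (1989) to prove the Markov chain tree theorem. For reversible walks, erased loops correspond to the cycles created by adding an edge to a random spanning tree. This relation was used by Dhar and Dhar (1997) and recently by Fiagbe et al. (2026). Levine and Peres (2014) bound the mean cycle length of a uniform spanning unicycle in terms of degree and local girth. That mean is an undirected relative of $1/E[1/N]$. Michaeli et al. (2021) obtain spanning tree diameters of order $\sqrt n$ under balance, mixing and escape assumptions. Cai (2026) proves that the mean tree distance between two uniform vertices is at least $\sqrt n-1$ on transitive graphs. These bounds concern undirected graphs.

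Our use of escape probabilities is modeled on Lawler's bounds for loop-erased walk on lattices (Lawler, 1991, Chapter 7). For reversible chains, Lemma 11 below amounts to a capacity estimate; see Hutchcroft and Sousi (2020) for the role of capacity in loop erasure. Stopping the walk at a geometric time follows Peres and Revelle (2004). The effect of state elimination on entropy production was studied by Puglisi et al. (2010).

For irreversible chains, the exact rates (2) are classical, but we know of no earlier bound on the cycle lengths in terms of asymmetry. Our bound also has a thermodynamic reading. The entropy production rate $\mathrm{KL}(F\|F^\top)$ is at least $2\sigma$. Any chain with $E[N]\ge C\sqrt n$, for a large enough constant $C$, must therefore produce entropy at rate at least $c\,(E[N]/n)^2$.

## 7. Future Work

Two extensions remain open. In the control case, the maximizing action need not be the one last taken, so the relevant path is no longer a loop erasure of the trajectory. With several samples per state, the loop is replaced by a branching structure. It would be useful to know how the lower bound on the error decreases with the number of samples stored per state.

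## 8. Conclusion

This article determined, up to constant factors, the smallest possible value of $E[1/N]$ for a given two-way mass and the largest possible tail of $N$ for a given asymmetry. For continuing irreducible tasks, the first limits how well best-match evaluation can average reward noise through its last-visit model. The second gives the worst-case order of its data reuse and of the cost of the published algorithm.

## Appendix A. Proof of Theorem 6

**Proof** If $\phi>1/3$, take $P(x,y)=1/n$ for all $x,y$. This chain has two-way mass 1 and $\Delta(A)=|A|/n$. There are $n(n-1)\cdots(n-k+1)/k$ cycles of length $k$, and by (2) each has rate $k/n^{k+1}$. Hence

$$E[1/N]=\frac1n\sum_{k=1}^n\prod_{i<k}\Big(1-\frac in\Big)\le\frac1n\sum_{k\ge1}e^{-k(k-1)/(2n)}=O(n^{-1/2}).$$

If $\phi\le1/3$, let $m=\lfloor\sqrt{n/2}\rfloor$ and $a=\min\{m,\lfloor1/\phi\rfloor-2\}$, with $a=m$ if $\phi=0$. Arrange $m$ units in a ring. Each unit is a deterministic path of $a$ states followed by a group of $m$ states, so there are at most $2m^2\le n$ states in total.

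The last state of a path leads to a uniform state of its group. From a group state, the chain moves with probability $1/2$ to a uniform state of the same group, and otherwise to the start of the next unit.

The number $G$ of timesteps in one stay in a group is geometric, with $E[G]=2$ and $E[\binom G2]=2$. The chain spends a fraction $2/(a+2)$ of its time in groups, so its two-way mass is at least $1/(a+2)\ge\phi$.

Start the stack at the first state of a unit. A lap takes $m(a+2)$ timesteps on average and closes one cycle at its end. Any other closure repeats a state within one stay in a group. The expected number of such repeats is at most $E[\binom G2]/m=2/m$ per group. By Lemma 3 and the law of large numbers over laps,

$$E[1/N]\le\frac{3}{m(a+2)}\le\frac3{m^2}+\frac{6\phi}{m}=O\Big(\frac1n+\frac\phi{\sqrt n}\Big).\qquad■$$

## Appendix B. Proof of Theorem 7

### B.1 Escape Probabilities

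For real $T\ge1$, let $\tau$ be independent of the chain, with $\Pr(\tau\ge j)=(1-1/T)^j$ for integers $j\ge0$. For a self-avoiding path $\eta$ ending in $x$, define

$$q_T(\eta)=\Pr(s_1,\dots,s_\tau\notin\eta\mid s_0=x).$$

This is the probability that a chain killed with probability $1/T$ before each transition is killed before it returns to $\eta$. In particular, $q_T(\eta)\ge1/T$.

**Lemma 11** *For all distinct states $x_0,\dots,x_h$,*

$$\sum_{i=0}^h\mu(x_i)\,q_T(x_0,\dots,x_i)^2\ \le\ 4\sigma+\frac8T .$$

**Proof** For a nonnegative square matrix $G$, let

$$H(G)=\sum_{y,y'}\Big(G(y,y')-\sqrt{G(y,y')G(y',y)}\Big).$$

Pairing $(y,y')$ with $(y',y)$ shows that $H\ge0$. The Cauchy–Schwarz inequality gives $H(G+G')\le H(G)+H(G')$.

Add two vertices, $\mathrm{in}$ and $\mathrm{out}$, to $\mathcal S$. For $x,y\in\mathcal S$, set

$$G(x,y)=(1-1/T)F(x,y),\qquad G(x,\mathrm{out})=G(\mathrm{in},x)=\mu(x)/T,$$

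and let all other entries be zero. Then $H(G)\le\sigma+2/T$. The row and the column of each state $x$ both sum to $\mu(x)$.

To *eliminate* a state $x$, write $a_y=G(x,y)$ and $b_y=G(y,x)$ for $y\ne x$, and let $d=\sum_ya_y=\sum_yb_y$. Remove $x$ and add $b_ya_{y'}/d$ to each remaining entry $G(y,y')$. Here $\mu(x)/T\le d\le\mu(x)$.

Elimination preserves the remaining row and column sums, and the row of $\mathrm{out}$ stays zero. After any sequence of eliminations, $G(y,\cdot)/\mu(y)$ is the law of the next remaining vertex visited by the killed chain from state $y$, where killing counts as a visit to $\mathrm{out}$. This follows by induction, summing over the number of consecutive returns to the eliminated state.

We now bound the change in $H$. Let $\theta=\sum_y\sqrt{a_yb_y}/d$. The entries removed with $x$ contribute $2d(1-\theta)$ to $H$. The added matrix has $H$-value $d(1-\theta^2)$. By subadditivity, $H$ decreases by at least

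$$2d(1-\theta)-d(1-\theta^2)=d(1-\theta)^2 .$$

Since $b_{\mathrm{out}}=0$, the Cauchy–Schwarz inequality gives

$$\theta\le\sqrt{1-a_{\mathrm{out}}/d}\le1-\frac{a_{\mathrm{out}}}{2d}.$$

The decrease is therefore at least $a_{\mathrm{out}}^2/(4\mu(x))$.

Eliminate first the states outside the path, and then $x_h,x_{h-1},\dots,x_0$. When $x_i$ is eliminated, the remaining states are $x_0,\dots,x_i$, so $a_{\mathrm{out}}=\mu(x_i)q_T(x_0,\dots,x_i)$. The total decrease is at most $\sigma+2/T$, which proves the lemma. ■

### B.2 Normalization

Replace $F$ by the flow $(F+I/n)/2$. The new chain has stationary distribution $(\mu+1/n)/2$ and half the asymmetry. Apart from self-transitions, it moves according to the same law as before, at half the long-run rate. Thus $\rho(K)$ is halved for all $|K|\ge2$, and so is $\Pr(N\ge k)$ for $k\ge2$.

It therefore suffices to prove Theorem 7 when $\mu(x)\ge1/(2n)$ for all $x$. We assume this for the rest of the appendix. With the convention $1/0=\infty$, Lemma 11 gives, for every self-avoiding path,

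$$\sum_iq_T(x_0,\dots,x_i)^2\le\frac{24n}T\qquad\text{whenever }1\le T\le1/\sigma.\tag{3}$$

### B.3 Growth of the Stack

*Transition $t$* is the transition from $s_t$ to $s_{t+1}$. Let $L(a,b)$ be the number of transitions with index in $[a,b)$ that are on the stack at time $b$.

**Lemma 12** *Assume $\mu\ge1/(2n)$ and $1\le T\le1/\sigma$. For any stack at time 0 and every $j>0$,*

$$\Pr(L(0,\tau)\ge j)\le\exp\Big(-\sqrt{j^3/(24nT)}\Big).$$

*Consequently, $E[L(0,\tau)^9]\le720\,(24nT)^3$.*

**Proof** It suffices to consider integer $j$. Let $|\eta|$ be the number of edges of $\eta$, and let $r_t=\min_{0\le u\le t}|\eta_u|$. Then $L(0,\tau)=|\eta_\tau|-r_\tau$. Fix $r$ and a path $\eta$ with $|\eta|\ge r$, and put

$$g=\sum_{t\ge0}(1-1/T)^t\Pr(\eta_t=\eta,\ r_t=r).$$

Then $\Pr(r_\tau=r,\ \eta_\tau=\eta)=g/T$.

Next, consider the event that $r_\tau=r$ and $\eta_\tau$ begins with $\eta$. Let $t\le\tau$ be the last time at which $|\eta_t|\le|\eta|$. The stack grows by at most one edge per step, so $\eta_t=\eta$, $r_t=r$ and $s_{t+1},\dots,s_\tau\notin\eta$. Conversely, these three conditions imply the event, and they hold for at most one $t\le\tau$. The event therefore has probability $g\,q_T(\eta)$.

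It follows that, given $r_\tau=r$ and given that $\eta_\tau$ begins with $\eta$, the path ends there with probability $1/(Tq_T(\eta))$.

Condition on $r_\tau=r$ and reveal $\eta_\tau$ one edge at a time beyond its first $r$ edges. The probability of continuing $j$ times is at most

$$\max\ \prod_{i=0}^{j-1}\Big(1-\frac1{Tq_i}\Big).$$

The maximum is over self-avoiding continuations, and $q_i$ is the value of $q_T$ on the prefix with $r+i$ edges. By Jensen's inequality and (3),

$$\sum_{i<j}\frac1{Tq_i}\ \ge\ \frac jT\Big(\frac1j\sum_{i<j}q_i^2\Big)^{-1/2}\ \ge\ \sqrt{\frac{j^3}{24nT}} .$$

This proves the tail bound. Thus $\sqrt{L(0,\tau)^3/(24nT)}$ is stochastically dominated by a standard exponential variable, whose sixth moment is 720. ■

### B.4 Counting Transitions in Long Cycles

**Proof of Theorem 7** We may assume $k\ge4$ and $k^2\ge n$, since otherwise $n/k^2\ge1/9$. We use the stationary stack process. Set

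$$T_1=\frac{k^3}n,\qquad T_0=\min\Big\{T_1,\frac1\sigma\Big\},\qquad \varepsilon=\sqrt{\frac{96n}{kT_0}} .$$

Then $T_0\ge1$ and

$$\varepsilon=\sqrt{96}\,\max\Big\{\frac n{k^2},\sqrt{\frac{\sigma n}k}\Big\}.\tag{4}$$

The *lifetime* of transition $t$ is $D_t=\min\{j\ge1:s_{t+j}\in\eta_t\}$. The transition is erased at time $t+D_t$. We define two kinds of rare transitions and show that every long cycle contains many of them.

*Lucky transitions.* Call transition $t$ *lucky* if $D_t>T_0$ and $q_{T_0}(\eta_t)\le\varepsilon$. We have

$$q_{T_0}(\eta_t)=E\big[1-(1-1/T_0)^{D_t}\,\big|\,\eta_t\big]\ \ge\ \tfrac12\Pr(D_t>T_0\mid\eta_t).$$

A transition is therefore lucky with probability at most $2\varepsilon$.

*Crowded transitions.* Let $D$ range over the powers of two with $2\le D\le T_0$, and set

$$j_D=\frac k{50}\Big(\frac D{T_1}\Big)^{1/8},\qquad\text{so that}\qquad\sum_Dj_D\le\frac{k}{50(1-2^{-1/8})}\le\frac k4 .$$

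Call a transition *$D$-crowded* if its lifetime lies in $[D,2D)$ and its cycle contains at least $j_D$ transitions with lifetimes in this interval. Let $p_D$ be the probability that a given transition is $D$-crowded.

Suppose a $D$-crowded transition is erased at time $e$. All transitions of its cycle with lifetimes in $[D,2D)$ have indices in $(e-2D,e-D]$. They are all counted by $L(a,b)$ whenever

$$e-3D<a\le e-2D,\qquad e-D<b<e .$$

There are $D(D-1)$ such integer pairs $(a,b)$. Each has $b-a\le3D$ and $L(a,b)\ge j_D$. Counting incidences between transitions and intervals, and using stationarity, gives

$$D(D-1)\,p_D\ \le\ \sum_{u=1}^{3D}E\big[L(0,u)\,\mathbf 1\{L(0,u)\ge j_D\}\big]\ \le\ j_D^{-8}\sum_{u=1}^{3D}E[L(0,u)^9].$$

Apply Lemma 12 with $T=D$. Since $(1-1/D)^D\ge1/4$, we have $\Pr(\tau=u)\ge1/(64D)$ for $u\le3D$. The last sum is thus at most $64D\cdot720\,(24nD)^3$. Hence

$$p_D=O\Big(\frac{n^3D^2}{j_D^8}\Big)=O\Big(\frac{n^3T_1D}{k^8}\Big),\qquad\sum_Dp_D=O\Big(\frac{n^3T_1^2}{k^8}\Big)=O\Big(\frac n{k^2}\Big).\tag{5}$$

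*Long cycles.* Consider an erased cycle of length $\ell\ge k$. A transition $t$ of this cycle that is neither lucky nor crowded falls in one of three classes:

1. $D_t=1$. Only the closing transition has this lifetime.
2. $2\le D_t\le T_0$. Since these transitions are not crowded, there are at most $\sum_Dj_D\le k/4$ of them.
3. $D_t>T_0$ and $q_{T_0}(\eta_t)>\varepsilon$. The stacks $\eta_t$ of the cycle's transitions are distinct prefixes of the stack just before the erasure. By (3), this class has at most $24n/(T_0\varepsilon^2)=k/4$ members.

At least $\ell-1-k/2\ge\ell/4$ transitions of the cycle are therefore lucky or crowded. Lemma 3 now gives

$$\Pr(N\ge k)\le4\Big(2\varepsilon+\sum_Dp_D\Big),$$

and the theorem follows from (4) and (5). ■

## Appendix C. Proof of Theorem 8

### C.1 A Ring of Groups

Fix integers $m\ge3$ and $b\ge1$, and a drift $\delta\in[0,1]$. Arrange groups $0,\dots,m-1$ in a ring. Group 0 consists of a single state $z$, and every other group has $b^2$ states.

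At each timestep, the group index increases by one modulo $m$ with probability $(1+\delta)/(2b)$, decreases by one with probability $(1-\delta)/(2b)$, and otherwise stays the same. The next state is uniform in the resulting group.

The stationary distribution gives mass $1/m$ to each group and is uniform within groups. The asymmetry is

$$\frac{1-\sqrt{1-\delta^2}}b\le\frac{\delta^2}b.\tag{6}$$

Call an excursion from $z$ *winding* if it starts with a step into group 1 and ends with a step from group $m-1$. Let $r=(1-\delta)/(1+\delta)$. By the gambler's ruin formula, an excursion that starts into group 1 winds with probability

$$\frac1{1+r+\dots+r^{m-1}}\ \ge\ \max\Big\{\frac1m,\ 1-r\Big\}.$$

Steps from $z$ into group 1 occur at rate $(1+\delta)/(2mb)$. Winding excursions therefore occur at rate at least

$$\frac1{mb}\max\Big\{\frac1{2m},\ \delta\Big\}.\tag{7}$$

### C.2 The Length of a Winding Cycle

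Start the stack at $z$, condition on a winding excursion, and consider the cycle erased at its end. Suppose this cycle begins with a path $\eta$ from $z$ to $x\ne z$.

For $y\ne z$, let $h(y)$ be the probability that, starting from $y$, the first visit to $\eta$ at a positive time is a step from group $m-1$ to $z$. After its last visit to $x$, the excursion is distributed as the chain from $x$ conditioned on this event. Hence the cycle continues to $y\notin\eta$ with probability $P(x,y)h(y)/h(x)$.

States in the same group have identical rows of $P$, so $h$ is constant on each group. If $\eta$ contains $i$ states of the group of $x$, the cycle therefore stays in that group with probability exactly

$$\Big(1-\frac1b\Big)\Big(1-\frac i{b^2}\Big).$$

The cycle visits each of the groups $1,\dots,m-1$. After first entering one of them, it stays for $j=\lfloor b/8\rfloor$ further steps with probability at least $1-j/b-j^2/b^2\ge3/4$. In that case the group contributes at least $b/8$ states.

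By Markov's inequality, with probability at least $1/2$ this happens in at least half of these groups. The cycle then has length at least $(m-1)b/16\ge mb/24$. Together with (7) and Lemma 3, this yields

$$\Pr\Big(N\ge\frac{mb}{24}\Big)\ \ge\ \frac1{48}\max\Big\{\frac1{2m},\ \delta\Big\}.\tag{8}$$

When $b=1$, every winding cycle has length exactly $m$, so

$$\Pr(N=m)\ \ge\ \max\Big\{\frac1{2m},\ \delta\Big\}.\tag{9}$$

### C.3 Choice of Parameters

**Proof of Theorem 8** If $k<\sqrt n$, replace $k$ by $\lceil\sqrt n\rceil$, for which $n/k^2\ge1/4$. We may thus assume $\sqrt n\le k\le n$.

If $k>n/48$, take $b=1$, $m=n$ and $\delta=\sqrt\sigma$. The claim follows from (6) and (9).

Otherwise, take

$$b=\Big\lfloor\frac n{48k}\Big\rfloor,\qquad m=\Big\lceil\frac{24k}b\Big\rceil,\qquad\delta=\min\{1,\sqrt{\sigma b}\}.$$

Then $b\ge n/(96k)$ and $1\le b\le k$, so $3\le m\le25k/b$. The task has at most $mb^2\le25kb\le n$ states, and by (6) its asymmetry is at most $\sigma$. Moreover, $mb/24\ge k$ and

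$$\frac1{2m}\ge\frac{n}{4800\,k^2},\qquad\delta\ge\min\Big\{1,\sqrt{\frac{\sigma n}{96k}}\Big\}.$$

Substituting these bounds in (8) proves the theorem. ■
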